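\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{theorem}{section}

\title{A Short Proof of a Generalized McDiarmid Inequality:\\
Non-Uniform Differences via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Birrell's generalized McDiarmid inequality for unbounded, non-uniform one-component differences, with no added hypothesis and no loss in the bound. The argument has three features: 1) It rests on the observation that the theorem reproduces itself when the first variable is frozen, provided that groups consisting of one variable are allowed. 2) A single induction replaces the two-level martingale decomposition and its two nested inductions, and the auxiliary variables, which carry the non-uniformity, need no estimate of their own. 3) The Orlicz-norm form of the inequality then follows from convexity, without tail bounds or moment integrals, and the contribution of the auxiliary variables to the exponent is reduced by a factor of at least four. As an application we obtain the corresponding uniform law of large numbers bound with sample reuse.
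\end{abstract}

\section{Introduction}\label{sec:intro}
In this work we simplify the proof of the main theorem of \cite{birrell2026}, an extension of the bounded differences inequality \cite{mcdiarmid1989}. That theorem is designed for statistics in which each data point $X_i$ is paired with many independent auxiliary samples $Y_{i,j}$. The model case is the error in a uniform law of large numbers (ULLN),
\begin{align}\label{eq:intro}
\sup_{g\in\mathcal{G}}\left\{\frac{1}{nm}\sum_{i=1}^n\sum_{j=1}^m g(X_i,Y_{i,j})-E_{P_X\times P_Y}[g]\right\}\,.
\end{align}
The effect on \eqref{eq:intro} of changing $Y_{i,j}$ can grow without bound in $X_i$. Hence the moment generating function (MGF) bounds available for the $Y$-differences are non-uniform, while those for the $X$-differences are uniform. The proof in \cite{birrell2026} accordingly treats the two kinds of variables separately, with one telescoping sum over the groups $(X_i,Y_{i,1},\dots,Y_{i,m})$ and another inside each group.

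This separation is unnecessary. Once $X_1$ is frozen at a value $x$, the bounds for $Y_{1,1},\dots,Y_{1,m}$ are uniform, so each of them can be regarded as an $X$-variable with no auxiliary samples attached. What remains is an instance of the same theorem with one variable fewer. The whole proof therefore reduces to estimating one integral over $x$.

\subsection{Summary of the Main Results}\label{sec:summary}
We establish the following.
\begin{enumerate}
\item In Theorem \ref{thm:main} we prove the generalized McDiarmid inequality \cite[Theorem 2.1]{birrell2026} in its full generality by the induction just described. The proof uses only the Fubini--Tonelli theorem and the inequalities of Jensen, H\"older and Markov.
\item In Lemma \ref{lemma:cosh} and Theorem \ref{thm:Orlicz} we obtain a sharper version of its Orlicz-norm form \cite[Theorem 2.4]{birrell2026}. Two pointwise bounds on $\cosh$, together with convexity, take the place of Lemmas 2.2 and 2.3 of that paper and of the integral evaluations that follow them.
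\item In Theorem \ref{thm:ULLN} we carry the improved constants over to the ULLN concentration inequality \cite[Theorem 3.1]{birrell2026}.
\end{enumerate}
Item 1 is our main purpose and does not depend on the other two.

\subsection{Related Works}\label{sec:related}
The statement of Theorem \ref{thm:main}, and the use of H\"older's inequality to separate the $X$-difference from the non-uniform $Y$-bounds, are due to Birrell \cite{birrell2026}, whose proof is the only earlier one that we know of. It builds on the martingale arguments of Kontorovich \cite{kontorovich2014} and Birrell \cite{birrell2025}. We take from \cite{kontorovich2014} the symmetrization that bounds a centered MGF by the mean of a hyperbolic cosine.

Induction on the number of coordinates is a classical alternative to martingales. The closest precedent for our use of it is the tensorization of the Laplace functional in \cite[Section 1.6]{ledoux2001}, where the bound for the remaining coordinates does not depend on the frozen one. The entropy-method inequalities of \cite{maurer2021} and the recent tensorization inequality of \cite{eshima2026} involve a supremum over the conditioning variables, which can be infinite in the present setting. The ingredient that we add is the regrouping of the variables, which lets the induction hypothesis itself supply a bound that depends on the frozen coordinate. Table \ref{table:comparison} compares the resulting argument with the original.

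Comparing Orlicz norms with MGFs through power series is standard; see \cite[Chapter 2]{vershynin2018}, and see \cite{leskela2025} for the optimal sub-Gaussian constants. We claim no novelty for the one-variable estimates inside Lemma \ref{lemma:cosh}. The idea of measuring the two terms of a bounding function in different Orlicz norms comes from \cite{birrell2026}.

\begin{table}[ht]
\centering
\caption{Steps in the proofs of Theorem \ref{thm:main} (first four rows) and Theorem \ref{thm:Orlicz} (last row).}\label{table:comparison}
\smallskip\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Step & Proof in \cite{birrell2026} & Present proof\\
\hline\hline
Martingale decompositions & two, nested & none\\
\hline
Inductions & two, nested & one\\
\hline
Symmetrization estimates & for the $X_i$ and for the $Y_{i,j}$ & for $X_1$\\
\hline
H\"older's inequality & once & once\\
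\hline
Passage to Orlicz norms & tail bounds, union bound, moment integrals & pointwise bounds, convexity\\
\hline
\end{tabular}
\end{table}

\section{The Generalized McDiarmid Inequality via a Single Induction}\label{sec:main}
In this section we state and prove the main inequality. Throughout, $P^2\coloneqq P\times P$, empty sums equal $0$, empty products equal $1$, and we set $0\cdot\infty\coloneqq 0$ and $\cosh(\pm\infty)\coloneqq\exp(\infty)\coloneqq\infty$.

\begin{assumption}\label{assump:main}
Let $n\geq 0$ and $m_1,\dots,m_n\geq 0$ be integers and let
\begin{align}\label{eq:Z}
Z=(X_1,Y_{1,1},\dots,Y_{1,m_1},\ \dots,\ X_n,Y_{n,1},\dots,Y_{n,m_n})
\end{align}
be a list of independent random variables with values in arbitrary measurable spaces. Write $P_i$ for the law of $X_i$ and $P_{i,j}$ for the law of $Y_{i,j}$, and call $(X_i,Y_{i,1},\dots,Y_{i,m_i})$ the $i$th group. Let $\phi$ be a real-valued measurable function on the product space with the following properties.
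\begin{enumerate}
\item Integrability: Whenever an initial segment of \eqref{eq:Z}, possibly empty, is replaced by fixed values $u$, the function $\phi(u,\cdot)$ is integrable in the remaining variables. Its mean is denoted by $\bar\phi(u)$.
\item Mean-difference bounds for $X_i$: There are measurable $[0,\infty]$-valued functions $h_i$ such that
\begin{align}\label{eq:X_diff}
|\bar\phi(u,x)-\bar\phi(u,\tilde x)|\leq h_i(x,\tilde x)
\end{align}
for all values $u$ of the variables preceding $X_i$ and all values $x,\tilde x$ of $X_i$.
\item Mean-difference bounds for $Y_{i,j}$: There are measurable $[0,\infty]$-valued functions $h_{i,j}$ such that
\begin{align}\label{eq:Y_diff}
|\bar\phi(u,y)-\bar\phi(u,\tilde y)|\leq h_{i,j}(x_i,y,\tilde y)
\end{align}
for all values $u$ of the variables preceding $Y_{i,j}$ and all values $y,\tilde y$ of $Y_{i,j}$, where $x_i$ is the value that $u$ assigns to $X_i$.
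\end{enumerate}
\end{assumption}
\begin{remark}
This is Assumption 1 of \cite{birrell2026} in shorter notation, except that we also admit $m_i=0$ and $n=0$. The first of these extensions makes the induction close, and the second gives it a trivial base case.
\end{remark}

\begin{theorem}[{\cite[Theorem 2.1]{birrell2026}}]\label{thm:main}
Let Assumption \ref{assump:main} hold. Let $\xi_i$ and $\xi_{i,j}$ be $[0,\infty]$-valued functions, with $\xi_{i,j}$ measurable in its first argument, such that for all $i,j$, all $\lambda\in\mathbb{R}$ and all values $x$ of $X_i$,
\begin{align}\label{eq:cosh_assump}
\int\cosh(\lambda h_i)\,dP_i^2\leq e^{\xi_i(|\lambda|)}\,,\qquad
\int\cosh(\lambda h_{i,j}(x,\cdot,\cdot))\,dP_{i,j}^2\leq e^{\xi_{i,j}(x,|\lambda|)}\,.
\end{align}
Choose $p_i\in[1,\infty)$, with conjugate exponents $q_i\in(1,\infty]$, and set
\begin{align}\label{eq:B_def}
w_i(x,\lambda)\coloneqq\prod_{j=1}^{m_i}e^{\xi_{i,j}(x,|\lambda|)}\,,\qquad
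B_i(\lambda)\coloneqq e^{\xi_i(p_i|\lambda|)/p_i}\,\|w_i(\cdot,\lambda)\|_{L^{q_i}(P_i)}\,.
\end{align}
Then
\begin{align}\label{eq:MGF}
\mathbb{E}\left[e^{\lambda(\phi(Z)-\mathbb{E}[\phi(Z)])}\right]\leq\prod_{i=1}^nB_i(\lambda)\quad\text{for all }\lambda\in\mathbb{R}\,,
\end{align}
and
\begin{align}\label{eq:tail}
\mathbb{P}\left(\pm(\phi(Z)-\mathbb{E}[\phi(Z)])\geq\epsilon\right)\leq\inf_{\lambda\geq0}\left\{e^{-\lambda\epsilon}\prod_{i=1}^nB_i(\lambda)\right\}\quad\text{for all }\epsilon>0\,.
\end{align}
\end{theorem}
\begin{remark}
The quantities $w_i$ and $B_i$ lie in $[1,\infty]$, so the computations below remain valid when some of them are infinite.
\end{remark}
\begin{proof}
We prove \eqref{eq:MGF} by induction on the length of the list $Z$, for all groupings at once. If $Z$ is empty then both sides equal $1$.

Otherwise write $Z=(X_1,Z')$ and fix a value $x$ of $X_1$. Regroup $Z'$, without changing its order, by making each $Y_{1,j}$ the $X$-variable of a group with no other members. Give this group the bounding function $h_{1,j}(x,\cdot,\cdot)$, the MGF bound $\xi_{1,j}(x,\cdot)$ and the exponent $p=1$, so that its factor $B$ in \eqref{eq:B_def} is $e^{\xi_{1,j}(x,|\lambda|)}$. Leave groups $2,\dots,n$ as they are. The partial means of $\phi(x,\cdot)$ are the numbers $\bar\phi(x,u)$, so each hypothesis required of $\phi(x,\cdot)$ is one already assumed of $\phi$. The induction hypothesis therefore gives
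\begin{align}\label{eq:IH}
\mathbb{E}\left[e^{\lambda(\phi(x,Z')-\bar\phi(x))}\right]\leq w_1(x,\lambda)\prod_{i=2}^nB_i(\lambda)\,.
\end{align}

By Fubini's theorem, $f(x)\coloneqq\lambda(\bar\phi(x)-\mathbb{E}[\phi(Z)])$ is measurable and has $P_1$-mean zero. Multiplying \eqref{eq:IH} by $e^{f(x)}$, integrating over $x$ and using H\"older's inequality, we get
\begin{align}\label{eq:Holder}
\mathbb{E}\left[e^{\lambda(\phi(Z)-\mathbb{E}[\phi(Z)])}\right]\leq\|e^f\|_{L^{p_1}(P_1)}\,\|w_1(\cdot,\lambda)\|_{L^{q_1}(P_1)}\prod_{i=2}^nB_i(\lambda)\,.
\end{align}
The function $\Delta(x,\tilde x)\coloneqq f(x)-f(\tilde x)$ is antisymmetric, and $|\Delta|\leq|\lambda|h_1$ by \eqref{eq:X_diff}. Hence Jensen's inequality in $\tilde x$ and \eqref{eq:cosh_assump} give
\begin{align}
\int e^{p_1f}\,dP_1\leq\int e^{p_1\Delta}\,dP_1^2=\int\cosh(p_1\Delta)\,dP_1^2\leq e^{\xi_1(p_1|\lambda|)}\,.
\end{align}
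So the product of the two norms in \eqref{eq:Holder} is at most $B_1(\lambda)$, which proves \eqref{eq:MGF}. Markov's inequality and \eqref{eq:MGF} at $\pm\lambda$ yield \eqref{eq:tail}.
\end{proof}

This completes the proof of the main theorem. The rest of the paper concerns its explicit consequences, for which one needs bounds $\xi_{i,j}(x,\lambda)$ that are finite on a $\lambda$-interval not depending on $x$.

\subsection{Cosh-form MGF Bounds via Convexity}\label{sec:convexity}
Let $\Phi_1(u)\coloneqq e^u-1$ and $\Phi_2(u)\coloneqq e^{u^2}-1$. For $\Phi\in\{\Phi_1,\Phi_2\}$ the Orlicz norm is
\begin{align}
\|U\|_{\Phi,P}\coloneqq\inf\{c>0:E_P[\Phi(|U|/c)]\leq1\}\,.
\end{align}
The next lemma contains everything we need about these norms. The range of $\lambda$ in its first part does not involve $V$.
\begin{lemma}\label{lemma:cosh}
Let $U,V\geq0$ be random variables with $b\coloneqq\|U\|_{\Phi_1,P}<\infty$ and $a\coloneqq\|V\|_{\Phi_2,P}<\infty$.
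\begin{enumerate}
\item If $s\in(0,1)$ and $|\lambda|b\leq1-s$ then
\begin{align}\label{eq:cosh_sum}
E_P[\cosh(\lambda(U+V))]\leq\exp\left(\frac{\lambda^2b^2}{2(1-s)^2}+\frac{\lambda^2a^2}{2s^2}\right)\,.
\end{align}
\item If $c\geq0$ and $ca^2\leq1$ then $E_P[e^{cV^2}]\leq e^{ca^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We can write $U=bU_0$ and $V=aV_0$ a.s., where $U_0,V_0\geq0$, $E_P[\Phi_1(U_0)]\leq1$ and $E_P[\Phi_2(V_0)]\leq1$. (For a positive norm this follows from monotone convergence, and a variable of norm zero vanishes a.s.) For $u\geq0$, the power series of $\cosh$ and the bound $(2\ell)!\geq2^\ell(\ell!)^2$ give
\begin{align}
\cosh(tu)-1&\leq t^2(\cosh(u)-1)\leq\tfrac12t^2\,\Phi_1(u)&&\text{for }|t|\leq1\,,\\
\cosh(tu)-1&\leq\sum_{\ell\geq1}\frac{(t^2/2)^\ell}{\ell!}\,\frac{u^{2\ell}}{\ell!}\leq(e^{t^2/2}-1)\,\Phi_2(u)&&\text{for }t\in\mathbb{R}\,.
\end{align}
Thus $E_P[\cosh(tU_0)]\leq e^{t^2/2}$ for $|t|\leq1$, and $E_P[\cosh(tV_0)]\leq e^{t^2/2}$ for all $t$. By convexity,
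\begin{align}
\cosh(\lambda(U+V))\leq(1-s)\cosh\left(\frac{\lambda b}{1-s}U_0\right)+s\cosh\left(\frac{\lambda a}{s}V_0\right)\quad\text{a.s.}
\end{align}
Each hyperbolic cosine on the right has mean at most the right-hand side of \eqref{eq:cosh_sum}, which proves part 1. For part 2, concavity of $z\mapsto z^{ca^2}$ gives $E_P[e^{cV^2}]\leq(E_P[e^{V_0^2}])^{ca^2}\leq2^{ca^2}$.
\end{proof}

\subsection{The Concentration Inequality in Terms of Orlicz Norms}\label{sec:Orlicz}
Inserting Lemma \ref{lemma:cosh} into Theorem \ref{thm:main} gives a bound in which the auxiliary variables contribute a purely quadratic term.
\begin{theorem}\label{thm:Orlicz}
Let Assumption \ref{assump:main} and the first bound in \eqref{eq:cosh_assump} hold. Suppose that
\begin{align}
h_{i,j}(x,y,\tilde y)=h^0_{i,j}(y,\tilde y)+r_i(x)k_{i,j}(y,\tilde y)
\end{align}
for measurable $[0,\infty)$-valued functions, where $h^0_{i,j}$ has finite $\Phi_1$-norm and $r_i,k_{i,j}$ have finite $\Phi_2$-norms. Choose $s_{i,j}\in(0,1)$ and conjugate exponents $p_i,q_i\in(1,\infty)$, and set
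\begin{align}
&\alpha_{i,j}\coloneqq\frac{\|k_{i,j}\|^2_{\Phi_2,P_{i,j}^2}}{s_{i,j}^2}\,,\qquad
\beta_{i,j}\coloneqq\frac{\|h^0_{i,j}\|_{\Phi_1,P_{i,j}^2}}{1-s_{i,j}}\,,\qquad
A_i\coloneqq\|r_i\|^2_{\Phi_2,P_i}\sum_{j=1}^{m_i}\alpha_{i,j}\,,\\
&\Lambda\coloneqq\{\lambda\geq0:\ \beta_{i,j}\lambda\leq1\text{ and }q_iA_i\lambda^2\leq2\text{ for all }i,j\}\,.\notag
\end{align}
Then for all $\epsilon>0$,
\begin{align}\label{eq:Orlicz_tail}
&\mathbb{P}\left(\pm(\phi(Z)-\mathbb{E}[\phi(Z)])\geq\epsilon\right)\\
&\quad\leq\exp\Bigg(-\sup_{\lambda\in\Lambda}\Bigg\{\lambda\epsilon-\sum_{i=1}^n\Bigg(\frac{\xi_i(p_i\lambda)}{p_i}+\frac{A_i\lambda^2}{2}+\sum_{j=1}^{m_i}\frac{\beta_{i,j}^2\lambda^2}{2}\Bigg)\Bigg\}\Bigg)\,.\notag
\end{align}
\end{theorem}
\begin{remark}\label{remark:comparison}
In \cite[Theorem 2.4]{birrell2026} the terms $A_i\lambda^2/2$ and $\beta_{i,j}^2\lambda^2/2$ are replaced by
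\begin{align}
\frac{2A_i\lambda^2}{1-q_iA_i\lambda^2}\qquad\text{and}\qquad\frac{2\beta_{i,j}^2\lambda^2}{1-\beta_{i,j}^2\lambda^2}\,,
\end{align}
and the supremum runs over the subset of $\Lambda$ on which all the denominators are positive. These terms are at least four times as large as ours, so \eqref{eq:Orlicz_tail} implies that theorem.
\end{remark}
\begin{proof}
By part 1 of Lemma \ref{lemma:cosh} with $U=h^0_{i,j}$ and $V=r_i(x)k_{i,j}$, the second bound in \eqref{eq:cosh_assump} holds with
\begin{align}
\xi_{i,j}(x,\lambda)\coloneqq\tfrac12\lambda^2\left(\beta_{i,j}^2+\alpha_{i,j}r_i(x)^2\right)\quad\text{if }\beta_{i,j}\lambda\leq1\,,
\end{align}
and $\xi_{i,j}(x,\lambda)\coloneqq\infty$ otherwise. For $\lambda\in\Lambda$, part 2 with $V=r_i$ and $c=\frac12q_i\lambda^2\sum_j\alpha_{i,j}$ gives
\begin{align}
\log\|w_i(\cdot,\lambda)\|_{L^{q_i}(P_i)}\leq\frac{\lambda^2}{2}\Bigg(A_i+\sum_{j=1}^{m_i}\beta_{i,j}^2\Bigg)\,.
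\end{align}
Substituting this into \eqref{eq:tail} proves the claim.
\end{proof}

\section{Application to the ULLN with Sample Reuse}\label{sec:ULLN}
In this section we return to \eqref{eq:intro}. The hypotheses are those of \cite[Theorem 3.1]{birrell2026}, with the MGF bound extended by $\infty$ outside its interval of definition. Our verification of Assumption \ref{assump:main} is a condensed form of the one given there.
\begin{assumption}\label{assump:ULLN}
In \eqref{eq:Z}, let $n\geq1$, $m_i=m\geq1$, $P_i=P_X$ and $P_{i,j}=P_Y$, the variables being independent. Let $\mathcal{G}$ be a nonempty countable family of real-valued measurable functions, and let $h,h^0,r,k$ be measurable and $[0,\infty)$-valued, with the following properties.
\begin{enumerate}
\item For all $g\in\mathcal{G}$ and all $x,\tilde x,y,\tilde y$,
\begin{align}
|g(x,y)-g(\tilde x,y)|\leq h(x,\tilde x,y)\,,\qquad|g(x,y)-g(x,\tilde y)|\leq h^0(y,\tilde y)+r(x)k(y,\tilde y)\,.
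\end{align}
\item The function $h$ is in $L^1(P_X^2\times P_Y)$, and $\xi:[0,\infty)\to[0,\infty]$ satisfies
\begin{align}
\int\cosh\left(\lambda E_{P_Y}[h(x,\tilde x,\cdot)]\right)P_X^2(dx\,d\tilde x)\leq e^{\xi(|\lambda|)}\quad\text{for all }\lambda\in\mathbb{R}\,.
\end{align}
\item The norms $\|h^0\|_{\Phi_1,P_Y^2}$, $\|k\|_{\Phi_2,P_Y^2}$ and $\|r\|_{\Phi_2,P_X}$ are finite.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:ULLN}
Let Assumption \ref{assump:ULLN} hold, let $t\in[0,1]$, and put $\phi\coloneqq t\phi_++(1-t)\phi_-$, where
\begin{align}
\phi_\pm(z)\coloneqq\sup_{g\in\mathcal{G}}\Bigg\{\pm\Bigg(\frac{1}{nm}\sum_{i=1}^n\sum_{j=1}^mg(x_i,y_{i,j})-E_{P_X\times P_Y}[g]\Bigg)\Bigg\}\,.
\end{align}
Choose $s\in(0,1)$ and conjugate exponents $p,q\in(1,\infty)$, and set
\begin{align}
&\alpha\coloneqq s^{-1}\|r\|_{\Phi_2,P_X}\|k\|_{\Phi_2,P_Y^2}\,,\qquad\beta\coloneqq(1-s)^{-1}\|h^0\|_{\Phi_1,P_Y^2}\,,\\
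&\Lambda_m\coloneqq\{\lambda\geq0:\ \beta\lambda\leq m\text{ and }q\alpha^2\lambda^2\leq2m\}\,.\notag
\end{align}
Then $\phi(Z)$ is integrable and, for all $\epsilon>0$,
\begin{align}\label{eq:ULLN}
\mathbb{P}\left(\pm(\phi(Z)-\mathbb{E}[\phi(Z)])\geq\epsilon\right)\leq\exp\left(-n\sup_{\lambda\in\Lambda_m}\left\{\lambda\epsilon-\frac{\xi(p\lambda)}{p}-\frac{(\alpha^2+\beta^2)\lambda^2}{2m}\right\}\right)\,.
\end{align}
\end{theorem}
\begin{remark}
Taking $q=\rho m>1$ and comparing terms as in Remark \ref{remark:comparison} recovers \cite[Theorem 3.1]{birrell2026}. That result is the only concentration inequality used for the stochastic optimization and score matching bounds in \cite[Theorems 3.2 and 4.1]{birrell2026}, so \eqref{eq:ULLN} can be substituted in both. We do not revisit the separate estimates of $\mathbb{E}[\phi(Z)]$ given there.
\end{remark}
\begin{proof}
The functions $h,h^0,k,r$ are integrable. By Fubini's theorem we can therefore pick $(x_0,y_0)$ for which $h(\cdot,x_0,y_0)$, $h^0(\cdot,y_0)$ and $k(\cdot,y_0)$ are integrable. For every $g\in\mathcal{G}$,
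\begin{align}
|g(x,y)-g(x_0,y_0)|\leq H(x,y)\coloneqq h(x,x_0,y_0)+h^0(y,y_0)+r(x)k(y,y_0)\,.
\end{align}
The function $H$ is finite, is integrable in $y$ for every $x$, and is jointly integrable. Since
\begin{align}
|\phi(z)|\leq E_{P_X\times P_Y}[H]+\frac{1}{nm}\sum_{i,j}H(x_i,y_{i,j})
\end{align}
and an initial segment containing $Y_{i,j}$ also contains $X_i$, the integrability condition in Assumption \ref{assump:main} holds.

Replacing $x_i$ by $\tilde x_i$ changes $\phi$ by at most $(nm)^{-1}\sum_jh(x_i,\tilde x_i,y_{i,j})$, and replacing $y_{i,j}$ affects only one summand. Averaging over the later variables gives \eqref{eq:X_diff} and \eqref{eq:Y_diff} with
\begin{align}
h_i(x,\tilde x)=\frac{E_{P_Y}[h(x,\tilde x,\cdot)]}{n}\,,\qquad h_{i,j}(x,y,\tilde y)=\frac{h^0(y,\tilde y)+r(x)k(y,\tilde y)}{nm}\,.
\end{align}
Theorem \ref{thm:Orlicz} now applies with $p_i=p$, $s_{i,j}=s$, $\xi_i(\lambda)=\xi(\lambda/n)$, $A_i=\alpha^2/(n^2m)$ and $\beta_{i,j}=\beta/(nm)$. Replacing $\lambda$ by $n\lambda$ in \eqref{eq:Orlicz_tail} gives \eqref{eq:ULLN}.
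\end{proof}

\section{Conclusion}
We have shown that the generalized McDiarmid inequality of \cite{birrell2026} can serve as its own induction hypothesis once groups without auxiliary variables are admitted. Freezing the first variable turns the non-uniform bounds in its group into uniform ones, and only an integral over that variable is left to estimate. Convexity then gives the Orlicz-norm and ULLN forms of the inequality, with smaller constants and on a range of the Chernoff parameter that contains the original one.

\end{document}
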